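# Pessimistic bilevel multi-follower programming with shared resources and capped bonuses: exact value, algorithm, and complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Followers who compete for shared resources often have many equilibria, and a risk-averse leader must plan for the worst one. This paper determines exactly what such a leader can guarantee if he may also promise each follower a bonus below a cap $\varepsilon$. The followers have separable convex costs and bounded linear constraints, may stay idle, and each has a private degree of freedom. Bonuses are continuous functions of the decisions that keep each follower's problem convex.

For every cap, the guaranteed cost equals the infimum of the leader's cost plus the followers' regrets over one connected component of the $\varepsilon$-equilibria, namely the component containing the cooperative optimum. This value is approached by fixed bonuses under which best replies, from any feasible start and in any order, reach the intended decision within a bounded number of rounds. For linear data, deciding the limiting value as $\varepsilon\downarrow0$ is NP-complete with one shared resource and PSPACE-complete with two or more. A company with two departments illustrates the results.

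**Keywords:** bilevel programming; pessimistic formulation; multiple followers; shared resources; incentives

## 1 Introduction

If the lower level of a bilevel program has several solutions, the leader may count on the best of them or protect himself against the worst. These are the optimistic and pessimistic formulations [1, 2]. With one follower, a small change of incentives passes from one formulation to the other: it suffices to perturb the follower's objective by a small multiple of the leader's. This idea goes back to Molodtsov; see [1, 3].

Several followers can be related in many ways [4]. Zheng, Zhu and Yuan [5] studied pessimistic bilevel multi-follower (PBLMF) programming with a partially-shared variable, using a penalty on the followers' duality gaps. Their examples are construction teams that compete for machines, and departments that use one warehouse and receive part of the company's revenue. In their formal model, all followers must choose the same value of the shared variable. They left for future work the referential-uncooperative situation, in which each follower reacts to the others' decisions. Competition for a limited capacity is of this kind, and it raises the following question.

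**Example 1.1** Two departments store amounts $y_1,y_2\in[0,1]$ in a warehouse of capacity $1$, and each wants to store as much as possible. Every division $y_1+y_2=1$ is an equilibrium. A small share in a linear company profit changes none of these equilibria. Can some other small bonus make the departments settle near the division that the company prefers? Is the answer the same if they share two resources?

Earlier work answers related questions. Aussel, Salas and Schmidt [6] proved that linear problems with interacting followers and no bonuses are NP-complete in the optimistic case and $\Sigma_2^p$-complete in the pessimistic case. Monderer and Tennenholtz [7] showed that a profile of a finite game can be implemented by paying the players' regrets, provided that large payments may be promised at other profiles. Averboukh [8] studied incentive strategies against several followers, and Zhang *et al.* [9] steer learning players by payments that change over time.

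The closest results on uniformly small perturbations are those of Govindan and Wilson [10] and Govindan, Laraki and Pahl [11]. They show that the fixed point index governs the equilibria of perturbed finite games, after duplicate strategies are added. These results are static and do not concern a given cap. For shared constraints, the special role of the variational equilibrium is known from [12, 13], and best-reply methods were studied in [14]. Goldberg, Papadimitriou and Savani [15] proved that finding the equilibrium selected by certain homotopy methods is PSPACE-complete.

This paper makes three contributions, under Assumptions (A) and (B) of Section 2.

(i) We find the exact value of the PBLMF problem with continuous, convexity-preserving bonuses, for every cap and every number $M\ge2$ of followers (Theorem 3.3).

(ii) We construct nearly optimal bonuses that do not rely on the followers finding an equilibrium. Every best-reply process reaches the intended decision within a bounded number of rounds (Theorem 3.2).

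(iii) With one shared resource, arbitrarily small bonuses recover the optimistic value (Theorem 4.1). With two, the limiting value can be larger, and deciding it is PSPACE-complete for linear data (Theorem 4.2).

The construction in (ii) uses each follower's private freedom as a clock. It is a continuous version of the "minimum plus one" rule from self-stabilizing synchronization [16]. The use of nearly payoff-irrelevant choices to carry information is related to the duplicate strategies of [10, 11].

Section 2 states the model and its penalty problem. Section 3 constructs the bonuses and proves that the penalty problem is exact. Section 4 treats complexity, Section 5 gives an application, and Section 6 concludes.

## 2 Concept and penalty function of PBLMF with capped bonuses

The leader chooses $x$ in a non-empty polytope $X$ and has a continuous cost $F(x,y)$, where $y=(y_1,\dots,y_M)$ and $M\ge2$. Given $x$ and the decisions $y_{-i}$ of the others, the $i$th follower solves

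$$
\begin{aligned}
\min_{y_i}\ & f_i(x,y_i)\\
\text{s.t. } & y_i\in Y_i(x):=\{y_i: A_ix+B_iy_i\le b_i\},\\
& z:=\sum_{j=1}^M C_jy_j\le b(x):=b_0-A_0x .
\end{aligned}\tag{1}
$$

Here $f_i$ is continuous, and convex in $y_i$. The shared variable $z\in\mathbb R^l$ is the total use of $l$ resources.

**Assumption (A)** For all $x\in X$ and all $i$, the set $Y_i(x)$ is bounded and contains $0$, $C_iy_i\ge0$ on $Y_i(x)$, and $b(x)>0$.

**Assumption (B)** For all $x\in X$ and all $i$, the map $y_i\mapsto C_iy_i$ is not injective on $Y_i(x)$.

Assumption (B) says that sharing is only partial: a follower's use of resources does not determine his whole decision. It holds, for instance, if $\dim Y_i(x)>l$.

**Definition 1**

(a) Constraint region, and its strictly feasible part:
$$D(x)=\{y: y_i\in Y_i(x)\ \forall i,\ z\le b(x)\},\qquad D^\circ(x)=\{y: y_i\in \operatorname{ri}Y_i(x)\ \forall i,\ z<b(x)\}.$$

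(b) Regret of the $i$th follower at $y\in D(x)$:
$$\pi_i(x,y)=f_i(x,y_i)-\min\{f_i(x,y_i'):(y_i',y_{-i})\in D(x)\}.$$

(c) Equilibrium set: $E(x)=\{y\in D(x):\pi_i(x,y)=0\ \forall i\}$.

(d) Cooperative optima: the minimizers of $\sum_i f_i(x,y_i)$ on $D(x)$. They form a non-empty convex subset of $E(x)$.

(e) Cooperative components: $K(x)$ is the connected component of $E(x)$ that contains the cooperative optima. For $0<\varepsilon\le\infty$, $R_\varepsilon(x)$ is the connected component of $\{y\in D(x):\pi_i(x,y)<\varepsilon\ \forall i\}$ that contains them.

**Definition 2** An *$\varepsilon$-bonus* at $x$ is a family $\beta$ of continuous functions $\beta_i:D(x)\to[0,\varepsilon)$ such that $f_i(x,y_i)-\beta_i(y)$ is convex in $y_i$. We write $E(x,\beta)$ for the equilibrium set of the game (1) with these costs.

The leader knows the data, observes $y$, pays the bonuses, and expects the worst equilibrium. His value is

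$$
V(\varepsilon)=\inf_{x\in X}\ \inf_{\beta}\ \max_{y\in E(x,\beta)}\Big[F(x,y)+\sum_{i=1}^M\beta_i(y)\Big],\tag{2}
$$

where $\beta$ ranges over the $\varepsilon$-bonuses at $x$. A cautious leader may also doubt that the followers will reach an equilibrium at all. This motivates a stronger requirement.

**Definition 3** A *best-reply process* starts at any point of $D(x)$. At each step, one follower replaces his decision by a best reply. A *round* is a block of consecutive steps in which every follower moves at least once. A bonus *enforces* $y^*$ if there is an integer $k_0$ such that every best-reply process is at $y^*$ after $k_0$ rounds and remains there.

If $\beta$ enforces $y^*$, then $E(x,\beta)=\{y^*\}$.

Finally, we introduce a penalty problem in which no bonus appears:

$$
\inf_{x\in X}\ \inf_{y\in R_\varepsilon(x)}\Big[F(x,y)+\sum_{i=1}^M\pi_i(x,y)\Big].\tag{3}
$$

For a linear follower, $\pi_i$ is his least duality gap, so the penalty term is of the type used in [5]. The next section shows that (2) and (3) have the same value.

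## 3 Algorithm of PBLMF with capped bonuses

Assumption (A) holds throughout. Until Theorem 3.3 we fix $x$ and omit it from the notation.

We use two known facts. First, a polyhedron depends Lipschitz continuously on its right-hand side wherever it is non-empty [17]. By Berge's maximum theorem, the optimal values below are therefore continuous, the solution sets are upper semicontinuous, and unique minimizers are continuous.

The second is the continuation theorem of Browder and Mas-Colell [18, 19]. Let $D$ be non-empty, compact and convex, and let $T:[0,1]\times D\rightrightarrows D$ be upper semicontinuous with non-empty compact convex values. Then $\{(\lambda,y):y\in T(\lambda,y)\}$ has a connected subset that meets both $\lambda=0$ and $\lambda=1$.

The set $R_\varepsilon$ is relatively open in $D$ and path-connected. Since paths are compact, $R_\varepsilon=\bigcup_{\varepsilon'<\varepsilon}R_{\varepsilon'}$. The set $D^\circ$ is non-empty, and $(1-\lambda)y+\lambda y'\in D^\circ$ for $y\in D$, $y'\in D^\circ$ and $0<\lambda\le1$. In particular, it is dense in $D$.

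For convenience, we put

$$
r_i=C_iy_i,\qquad Z_i=C_iY_i,\qquad Z=\Big\{r\in\prod_i Z_i:\sum_i r_i\le b\Big\},
$$
$$
v_i(r_i)=\min\{f_i(y_i):y_i\in Y_i,\ C_iy_i=r_i\}.
$$

Each $v_i$ is convex and continuous. The first lemma chooses a standard plan for each use of resources.

**Lemma 3.1** *For every $\theta>0$ there are continuous maps $\omega_i:Z_i\to Y_i$ such that*

(a) *$C_i\omega_i(r_i)=r_i$ and $f_i(\omega_i(r_i))\le v_i(r_i)+\theta$;*

(b) *$\omega_i(C_iy_i)\in\operatorname{ri}Y_i$ whenever $y_i\in\operatorname{ri}Y_i$.*

*If Assumption (B) holds and $y^*\in D^\circ$ is given, we can also arrange that $\omega_i(C_iy_i^*)\ne y_i^*$ for all $i$.*

*Proof* Let $\Phi(r_i)=\{y_i\in Y_i:C_iy_i=r_i\}$, and let $\hat\omega(r_i)$ minimize $f_i+\lambda\|\cdot\|^2$ on this fibre. Take a dense sequence $(q^k)$ in $Y_i$ and put
$$\bar\omega(r_i)=\sum_{k\ge1}2^{-k}\operatorname{proj}_{\Phi(r_i)}(q^k).$$
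Both maps are continuous. The projections are dense in the fibre, so $\bar\omega(r_i)$ lies in none of its proper faces.

Set $\omega_i=(1-\lambda)\hat\omega+\lambda\bar\omega$. By convexity, (a) holds for all $\lambda>0$ below a bound that does not depend on $\bar\omega$. If a fibre meets $\operatorname{ri}Y_i$, its relative interior lies in $\operatorname{ri}Y_i$. This gives (b).

Under (B), the fibre through $y_i^*\in\operatorname{ri}Y_i$ contains a point $q\ne\bar\omega(C_iy_i^*)$. If $\omega_i(C_iy_i^*)=y_i^*$, replace $\bar\omega$ by $\frac12(\bar\omega+\operatorname{proj}_{\Phi(\cdot)}(q))$. □

Next we define a default behaviour that leads the followers to an almost cooperative point. Let $P(z)=-\theta\sum_{k=1}^l\sqrt{(b-z)_k}$, and let $r^0$ be the unique minimizer on $Z$ of
$$L_0(r)=\sum_i\big[v_i(r_i)+\theta\|r_i\|^2\big]+P\Big(\sum_i r_i\Big).$$
The strictly convex function
$$L(r)=L_0(r)+\theta\sum_i\|r_i-r_i^0\|$$
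has the same minimizer. Let $\rho_i(r_{-i})$ be the unique feasible minimizer of $L(\cdot,r_{-i})$.

**Lemma 3.2**

(a) *The point $r^0$ is the only solution in $Z$ of $r_i=\rho_i(r_{-i})$, $i=1,\dots,M$, and $\sum_i r_i^0<b$.*

(b) *We have $\rho_i(r_{-i})=r_i^0$ for all $r_{-i}$ near $r^0_{-i}$.*

(c) *For each neighbourhood of $r^0$ there is an integer $k$ such that every sequence of updates $r_i\leftarrow\rho_i(r_{-i})$ in $Z$ lies in that neighbourhood after $k$ rounds.*

*Proof* Let $\bar r\in Z$ and $J=\{i:\bar r_i\ne\rho_i(\bar r_{-i})\}$. A follower $i\notin J$ uses no exhausted resource. Otherwise, replacing $\bar r_i$ by $(1-t)\bar r_i$ would lower $P$ by at least a constant times $\sqrt t$ and raise the other terms by $O(t)$.

Now let $r\in Z$ with $r_J=\bar r_J$. The followers in $J$ hold all of each exhausted resource, so $r$ and $\bar r$ differ only in resources that are slack at $\bar r$. In these coordinates $P$ is differentiable. Hence the directional derivative of $L$ at $\bar r$ along $r-\bar r$ is the sum of the derivatives along the blocks $i\notin J$, each of which is non-negative. Therefore
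$$\bar r\ \text{ is the unique minimizer of $L$ on }\ \{r\in Z:r_J=\bar r_J\}.\tag{4}$$
The case $J=\emptyset$ proves (a).

For (b), put $z^0=\sum_j r_j^0$. The optimality of $r^0$ for $L_0$ shows that $r_i^0$ minimizes $v_i(r_i)+\theta\|r_i\|^2+\nabla P(z^0)^Tr_i$ on $Z_i$. For $r_{-i}$ near $r_{-i}^0$, the point $z'=r_i^0+\sum_{j\ne i}r_j$ satisfies $z'<b$ and $\|\nabla P(z')-\nabla P(z^0)\|\le\theta$. The term $\theta\|r_i-r_i^0\|$ absorbs this change of gradient, so $r_i^0$ minimizes $L(\cdot,r_{-i})$.

For (c), let $\bar r\ne r^0$, so that $J\ne\emptyset$. On some neighbourhood $U$ of $\bar r$, a move by any member of $J$ lowers $L$ by at least a constant $c>0$. By (4) and compactness, $\bar r$ has a neighbourhood $U'$ such that
$$r\in U',\quad r'\in Z,\quad r'_J=r_J,\quad L(r')\le L(r)\quad\Longrightarrow\quad r'\in U.$$
No update raises $L$. A round that starts in $U'$ thus stays in $U$ until a member of $J$ moves, and so it lowers $L$ by at least $c$.

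For any $\alpha>0$, finitely many such sets $U'$ cover $\{L\ge L(r^0)+\alpha\}$. Since $L$ is bounded, every sequence leaves this set for good within a bounded number of rounds. Taking $\alpha$ small proves (c). □

Using the same $\theta$ in both lemmas, put
$$\sigma_i(y_{-i})=\omega_i(\rho_i(r_{-i})),\qquad y_i^0=\omega_i(r_i^0).$$

**Lemma 3.3** *Let $\varepsilon'>0$. For all sufficiently small $\theta$, we have $y^0\in R_{\varepsilon'}$ and $\pi_i(\sigma_i(y_{-i}),y_{-i})<\varepsilon'$ for all $y\in D$ and all $i$.*

*Proof* There is a constant $c$, independent of $\theta$, with $|L-\sum_iv_i|\le c\theta$ on $Z$. Hence the regret of $\sigma_i$ is at most $(2c+1)\theta$, and $\sum_if_i(y_i^0)$ exceeds its minimum on $D$ by at most $(2c+M)\theta$. Since $R_{\varepsilon'}$ is relatively open in the compact set $D$ and contains all minimizers, it contains $y^0$ for small $\theta$. □

We can now show what no bonus can prevent.

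**Theorem 3.1** *Under Assumption (A), every $\varepsilon$-bonus $\beta$ has an equilibrium $y\in R_\varepsilon$. At this equilibrium, $\beta_i(y)\ge\pi_i(y)$ for all $i$.*

*Proof* Let $\Psi_i(y_{-i})$ be the convex set of best replies under $\beta$. Comparing $y_i'\in\Psi_i(y_{-i})$ with a best reply for the cost $f_i$, and using $\beta_i\ge0$, gives
$$\pi_i(y_i',y_{-i})\le\beta_i(y_i',y_{-i})<\varepsilon.\tag{5}$$

Choose $\theta$ by Lemma 3.3 for some $\varepsilon'<\varepsilon$. Define
$$T(\lambda,y)=\Big\{\frac1M\sum_{i=1}^M(w_i,y_{-i}):\ w_i\in(1-\lambda)\sigma_i(y_{-i})+\lambda\Psi_i(y_{-i})\Big\}\subseteq D.$$
The displayed average equals $y+(w-y)/M$. Thus $y$ is a fixed point exactly when $y_i\in(1-\lambda)\sigma_i(y_{-i})+\lambda\Psi_i(y_{-i})$ for all $i$. As $\pi_i$ is convex in $y_i$, all regrets at a fixed point are below $\varepsilon$.

For $\lambda=0$ the only fixed point is $y^0\in R_\varepsilon$. By the continuation theorem, some fixed point for $\lambda=1$ also lies in $R_\varepsilon$. It is an equilibrium under $\beta$, and (5) gives the last claim. □

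For the converse, let Assumption (B) hold and fix a target $y^*\in R_\varepsilon\cap D^\circ$. Choose, in this order:

- $\varepsilon'<\varepsilon$ with $y^*\in R_{\varepsilon'}$;
- $\eta>0$ with $\varepsilon'+3\eta<\varepsilon$;
- $\theta\le\eta$ as in Lemma 3.3;
- maps $\omega_i$ as in Lemma 3.1 with $e_i:=y_i^*-\omega_i(C_iy_i^*)\ne0$.

Note that $C_ie_i=0$.

**Lemma 3.4** *There is a continuous map $r:[0,1]\to Z$, with $\sum_ir_i(t)<b$ for all $t$, such that*
$$\gamma_i(t)=\omega_i(r_i(t))+te_i$$
*defines a path $\gamma$ in $D$ from $y^0$ to $y^*$ along which all regrets are below $\varepsilon'+\eta$.*

*Proof* Take a path $p$ in $R_{\varepsilon'}$ from $y^0$ to $y^*$. Replacing $p(s)$ by $(1-\lambda s)p(s)+\lambda sy^*$ with small $\lambda>0$, we may assume that $p(s)\in D^\circ$ for $s>0$.

Put $\bar p_i(s)=\omega_i(C_ip_i(s))$. This leaves every use of resources unchanged and raises each cost by at most $\eta$. So all regrets along $\bar p$ are below $\varepsilon'+\eta$, and $\bar p(s)\in D^\circ$ for $s>0$.

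The vector $e_i$ is parallel to the affine hull of $Y_i$. Hence, for each $s_0>0$, the points $\bar p(s)+te$ lie in $D$ and have regrets below $\varepsilon'+\eta$ for all small $t\ge0$, uniformly in $s\in[s_0,1]$. We can therefore choose a continuous, strictly increasing $\zeta:[0,1]\to[0,1)$ with $\zeta(0)=0$ such that $\bar p(s)+\zeta(s)e$ has these two properties for all $s$.

Let $r_i(t)=C_ip_i(\zeta^{-1}(t))$ for $t\le\zeta(1)$, and $r_i(t)=C_iy_i^*$ for $t\ge\zeta(1)$. On the second interval, $\gamma$ lies on the segment from $\bar p(1)$ to $y^*$. The use of resources is constant there, so the regret bound follows from the convexity of $f_i$. □

Define the *clock* and the *deviation* of a decision $y_j\in Y_j$ by
$$\tau_j=\min\Big\{1,\frac{\|y_j-\omega_j(C_jy_j)\|}{\|e_j\|}\Big\},\qquad \nu_j=\|y_j-\gamma_j(\tau_j)\|.$$
Both are continuous in $y_j$. The decision $\gamma_j(t)$ has clock $t$ and deviation $0$, and the standard plans are exactly the decisions with clock $0$.

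The following algorithm has a parameter $\delta>0$. It recommends a decision to follower $i$ from the decisions of the others. He advances along $\gamma$ if they are in step, and otherwise retreats or falls back on the default behaviour.

**Algorithm**

Step 1. Compute
$$\mu=\min_{j\ne i}\tau_j,\qquad d=\frac1\delta\max_{j\ne i}\max\{\tau_j-\mu,\ \nu_j\}.$$

Step 2. Let $t$ be the point of $[0,1]$ nearest to $\mu+\delta\max\{-1,\min\{1,2-d\}\}$.

Step 3. Recommend
$$
s_i(y_{-i})=\begin{cases}
\gamma_i(t), & d\le3,\\
\omega_i(r_i(t))+(4-d)\,te_i, & 3\le d\le4,\\
\omega_i\big((5-d)\,r_i(t)+(d-4)\rho_i(r_{-i})\big), & 4\le d\le5,\\
\sigma_i(y_{-i}), & d\ge5.
\end{cases}
$$

The cases agree where they overlap, so $s_i$ is continuous.

If $d\le5$, then $|\tau_j-t|\le6\delta$ and $\nu_j\le5\delta$ for all $j\ne i$. In that case $y_{-i}$ is uniformly close to $\gamma_{-i}(t)$ for small $\delta$. By Lemmas 3.4 and 3.2(b), we can fix $\delta$ so small that

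$$d\le5\ \Longrightarrow\ (\gamma_i(t),y_{-i})\in D\ \text{ and }\ \pi_i(\gamma_i(t),y_{-i})<\varepsilon'+\eta,\tag{6}$$
$$\|y_j-y_j^0\|\le5\delta\ \ \forall j\ne i\ \Longrightarrow\ \rho_i(r_{-i})=r_i^0.\tag{7}$$

**Lemma 3.5** *For every $y\in D$, the point $(s_i(y_{-i}),y_{-i})$ lies in $D$, and follower $i$ has regret below $\varepsilon'+2\eta$ there. Moreover, there is an integer $k_0$ such that every sequence of updates $y_i\leftarrow s_i(y_{-i})$ in $D$ is at $y^*$ after $k_0$ rounds and remains there.*

*Proof* For $d\ge5$ the first claim follows from Lemma 3.3. Let $d\le5$. Then $s_i\in Y_i$, and its use of resources is a convex combination of the feasible uses $r_i(t)$ and $\rho_i(r_{-i})$. Convexity of $f_i$ and $v_i$, with Lemma 3.1(a), gives
$$f_i(s_i)\le\max\{f_i(\gamma_i(t)),f_i(\sigma_i)\}+\eta.$$
The first claim now follows from (6) and Lemma 3.3.

Call a move *forward* if $d\le2$ and *backward* otherwise. The algorithm has three properties.

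- A forward move gives the mover deviation $0$ and a clock in $[\mu,\mu+\delta]$.
- A backward move gives him a clock of at most $\mu$.
- If $d\le3$, his new deviation is $0$. If $d\ge3$, his new clock is at most $(\mu-\delta)^+$.

*One forward move leads to $y^*$.* Call a state *aligned* if all deviations are at most $2\delta$ and any two clocks differ by at most $2\delta$. A forward move produces an aligned state, and every move from an aligned state is forward.

So after one forward move, the least clock $\underline\tau$ never decreases, and each mover obtains deviation $0$ and a clock of at most $\underline\tau+\delta$. After one further round this holds for all followers. From then on $d\le1$ at every move, and the mover sets his clock to $\min\{1,\mu+\delta\}$. Each round raises $\underline\tau$ by at least $\delta$ or brings it to $1$. After $\lceil1/\delta\rceil$ more rounds the state is $\gamma(1)=y^*$, and it stays there.

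*Without a forward move, all clocks fall to $0$.* Suppose that only backward moves occur. The largest clock then never increases. Let $H$ be its value at the start of a round.

Some mover in this round obtains a clock of at most $(H-\delta)^+$. Otherwise all moves of the round would have $d<3$. The round would end with all deviations $0$ and all clocks in $(H-\delta,H]$, and the next move would be forward.

Every later mover also obtains a clock of at most $(H-\delta)^+$. Indeed, an immediate second move by the same follower changes nothing, and any other follower has the previous mover's clock in his minimum $\mu$. Thus two rounds reduce the largest clock to at most $(H-\delta)^+$. After $2\lceil1/\delta\rceil$ rounds, all clocks are $0$.

*With all clocks at $0$, a forward move must come.* Now $y_j=\omega_j(r_j)$ and $\nu_j=\|y_j-y_j^0\|$. A backward move has $t=0$, and by (7) it equals $\sigma_i(y_{-i})$ in all four cases of Step 3. So the uses of resources follow the updates of Lemma 3.2(c). Within a bounded number of rounds, all $\|y_j-y_j^0\|$ are at most $2\delta$, and the next move is forward.

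None of these bounds depends on the starting point or on the order of moves. □

**Theorem 3.2** *Under Assumptions (A) and (B), let $y^*\in R_\varepsilon\cap D^\circ$. For every sufficiently small $\eta>0$, there is an $\varepsilon$-bonus that enforces $y^*$ and pays $\beta_i(y^*)=\pi_i(y^*)+\eta$ to follower $i$.*

*Proof* Let $\Delta$ exceed the diameter of every $Y_i$. Write $s_i=s_i(y_{-i})$ and $\bar\pi_i=\pi_i(s_i,y_{-i})$, and define
$$\beta_i(y)=\min\{\pi_i(y),\bar\pi_i\}+\eta\Big(1-\frac{\|y_i-s_i\|^2}{\Delta^2}\Big).\tag{8}$$
This function is continuous, and $0\le\beta_i<\varepsilon'+3\eta<\varepsilon$. Up to a term that does not depend on $y_i$, the cost $f_i-\beta_i$ equals
$$(\pi_i(y)-\bar\pi_i)^++\eta\|y_i-s_i\|^2/\Delta^2.$$
This is convex in $y_i$, and its only minimizer is $s_i$. So the best-reply processes are the sequences of Lemma 3.5, and $\beta$ enforces $y^*$. Since $s_i(y^*_{-i})=y_i^*$, formula (8) gives the stated payment. □

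We now restore the leader's variable and state the main result.

**Theorem 3.3** *Let Assumptions (A) and (B) hold.*

(a) *For every $0<\varepsilon\le\infty$,*
$$V(\varepsilon)=\inf_{x\in X}\ \inf_{y\in R_\varepsilon(x)}\Big[F(x,y)+\sum_{i=1}^M\pi_i(x,y)\Big].$$
*The value is unchanged if the leader may use only bonuses that enforce a decision.*

(b) *The limit $V_0=\lim_{\varepsilon\downarrow0}V(\varepsilon)$ exists, and*
$$V_0=\min\{F(x,y):x\in X,\ y\in K(x)\},\tag{9}$$
*where the minimum is attained.*

*Proof* (a) Theorem 3.1 gives "$\ge$". Theorem 3.2 gives "$\le$" with enforcing bonuses, because $R_\varepsilon(x)\cap D^\circ(x)$ is dense in $R_\varepsilon(x)$ and the objective is continuous.

(b) Let $W$ be the infimum of $F$ over the set in (9). Since $K(x)\subseteq R_\varepsilon(x)$, we have $V(\varepsilon)\le W$. As $V$ is monotone, $V_0$ exists and $V_0\le W$.

Choose $x^k\in X$ and $y^k\in R_{1/k}(x^k)$ with $F(x^k,y^k)\le V(1/k)+1/k$. The closures of the sets $R_{1/k}(x^k)$ are compact, connected and uniformly bounded. Along a subsequence, $(x^k,y^k)\to(x,y)$ and these closures converge in the Hausdorff metric to a compact connected set.

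This set contains $y$. It lies in $E(x)$, because the regrets are jointly continuous. It contains a cooperative optimum for $x$, because the set of cooperative optima is upper semicontinuous in $x$. Hence $y\in K(x)$, and $W\le F(x,y)\le V_0$. □

Thus small bonuses give the leader his optimistic choice within one component of the equilibrium set. To get near an equilibrium outside it, his cap must exceed the largest regret on some path from a cooperative optimum to that equilibrium. The amount he finally pays can still be arbitrarily small.

## 4 Complexity of PBLMF with vanishing bonuses

We first consider a single shared resource.

**Theorem 4.1** *Under Assumptions (A) and (B), if $l=1$, then $K(x)=E(x)$ for all $x\in X$. Hence $V_0$ is the optimistic value $\min\{F(x,y):x\in X,\ y\in E(x)\}$.*

*Proof* Fix $x$, and let $[\alpha_i,\alpha_i']$ be the set of minimizers of $v_i$ on the interval $Z_i$. By convexity, $y$ is an equilibrium exactly when $f_i(y_i)=v_i(r_i)$ for all $i$ and $r$ lies in one of the convex sets
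$$\Big\{r:\sum_ir_i=b,\ 0\le r_i\le\alpha_i'\ \forall i\Big\},\qquad\Big\{r:\sum_ir_i\le b,\ \alpha_i\le r_i\le\alpha_i'\ \forall i\Big\}.$$
If both are non-empty, then $\sum_i\alpha_i\le b\le\sum_i\alpha_i'$, so they intersect. Their union is therefore connected. The compact set $E(x)$ maps continuously onto this union with convex fibres, so it is connected. □

For two resources we reduce from *token jumping*. Here one is given a graph and two independent sets $I\ne I'$ of the same size $k$. The question is whether $I$ can be turned into $I'$ by exchanging one vertex at a time, with all intermediate sets independent. This problem is PSPACE-complete [20, 21].

The reduction passes through a *stack puzzle*. There are $m$ stacks, and stack $i$ has $n_i$ coloured slots. In a configuration $a\in\mathbb Z^m$, the lowest $a_i$ slots of stack $i$ hold tokens. A move takes the top token of one stack to the lowest free slot of another, provided that the two slots have the same colour. The puzzle is *solvable* if a designated stack $o$ can be filled, starting from a given configuration $a^0$.

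**Lemma 4.1** *Deciding whether a stack puzzle is solvable is PSPACE-hard.*

*Proof* Add to the graph a vertex $o$ adjacent to all vertices outside $I'$. The colours are the edges of the new graph and one more colour $*$. Each vertex has a stack with one slot for each incident edge, followed by a top slot of colour $*$ unless the vertex is $o$. Each edge also has a parking stack with one slot of its colour.

There is one token for each edge, and there are $k-1$ tokens of colour $*$. Initially, the stacks of a set $T_0\subset I$ of size $k-1$ are full, and all other edge tokens are parked.

A vertex that carries a $*$ token holds the tokens of all its edges. So a move of a $*$ token can change the set of carriers from $T$ to $T'$ only if $T\cup T'$ is an independent set of size $k$. Conversely, each such change is possible: park all unused edge tokens, give the new vertex its edge tokens, and move the $*$ token. In the same way, stack $o$ can be filled with carrier set $T$ exactly when $T\subset I'$.

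If the carrier sets $T_0,\dots,T_p$ end with $T_p\subset I'$, then $I,\ T_0\cup T_1,\ \dots,\ T_{p-1}\cup T_p,\ I'$ is a token jumping sequence, possibly with repetitions. Conversely, the intersections of consecutive sets of a token jumping sequence, preceded by $T_0$, give such a sequence of carrier sets. □

Next we express the puzzle by a single inequality. Let $\kappa$ be the number of tokens and $Q\ge2$ the number of colours, and put $\delta=1/(10mQ)$. Give the colours the distinct slopes $\alpha\in\{1/(10Q),2/(10Q),\dots,1/10\}$.

Define a continuous function $c_i$ on $[0,n_i]$ as follows. It vanishes at the integers. If slot $j$ has a colour of slope $\alpha$, then
$$c_i(j-1+s)=1+\alpha\big(s-\tfrac12\big),\qquad\delta\le s\le1-\delta.$$
On the remaining intervals of length $\delta$, it is affine. Extend $c_o$ to $[n_o,n_o+1]$ with slope $-\Lambda$, where $\Lambda=2m+(1+\sum_in_i)/\delta$. Put $N_o=n_o+1$ and $N_i=n_i$ for $i\ne o$, and let
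$$\Omega=\Big\{a\in\prod_i[0,N_i]:\ \sum_ic_i(a_i)+\frac1\delta\Big|\sum_ia_i-\kappa\Big|\le2\Big\}.$$

**Lemma 4.2** *The points $a^0$ and $N=(N_1,\dots,N_m)$ lie in $\Omega$. They lie in the same component exactly when the puzzle is solvable.*

*Proof* Clearly $a^0\in\Omega$. By the choice of $\Lambda$, the whole face $a_o=N_o$ of the box lies in $\Omega$, and it contains $N$.

Along the segment that represents a legal move, $\sum_ia_i=\kappa$, and the two moving coordinates have fractional parts $s$ and $1-s$. Their costs add up to $2\min\{1,s/\delta,(1-s)/\delta\}$, so the segment lies in $\Omega$. Once stack $o$ is full, $a_o$ can rise to $N_o$ within $\Omega$, because $\Lambda\ge1/\delta$. This proves one direction.

Conversely, $\Omega$ is a finite union of polytopes, so we may take a piecewise linear path in it from $a^0$ to $N$. Stop the path when $a_o$ first equals $n_o$. Up to that time all $c_i$ are non-negative. Hence $|\sum_ia_i-\kappa|\le2\delta$. Also, at most two coordinates are at distance at least $\delta$ from the integers, since each of them costs at least $0.95$.

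Call a point *settled* if all coordinates are within $1/4$ of integers. Its rounding is constant along a settled part of the path.

Consider the closure of one of the finitely many maximal unsettled parts. At each of its points, some coordinate is at distance at least $1/4$ from the integers. The bound on $\sum_i a_i$ then forces exactly two coordinates to be at distance at least $\delta$, with fractional parts satisfying
$$|s+s'-1|\le m\delta\le1/20.$$
Both are thus at distance at least $1/5$ from the integers. By continuity, these two coordinates, their slots, and the roundings of all other coordinates stay the same on this part.

Let $\alpha,\alpha'$ be the slopes of the two slots. The inequality defining $\Omega$ gives $\alpha(s-\frac12)+\alpha'(s'-\frac12)\le0$, and so
$$(\alpha-\alpha')\big(s-\tfrac12\big)\le m\delta/10.$$
Suppose that both ends of this part are settled and have different roundings. Then $s\le1/4$ at one end and $s\ge3/4$ at the other. It follows that $|\alpha-\alpha'|\le0.4\,m\delta<1/(10Q)$. The colours agree, and the two roundings differ by a legal move.

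Therefore the rounding of every settled point on the path is a reachable configuration. If the path ends in an unsettled part, $o$ is not one of its two moving coordinates. In either case, stack $o$ is full in the rounding of the last settled point. □

**Theorem 4.2** *Consider instances with rational data that satisfy (A) and (B), where $F$ is affine, $f_i=u_i^Ty_i$, and $M$ is part of the input. Deciding whether $V_0$ is at most a given rational number is*

(a) *NP-complete for $l=1$;*

(b) *PSPACE-complete for every fixed $l\ge2$, and also when $l$ is part of the input.*

*Both hardness results hold when $X$ is a single point. In case (b), it is PSPACE-hard even to distinguish $V_0=0$ from $V_0\ge1$.*

*Proof* *Membership.* For a set $J$ of rows of the system defining $D(x)$, let $D_J(x)$ be the face on which these rows are active. Call $J$ *good* if, for each $i$, the vector $-u_i$ lies in the cone generated by the $y_i$-parts of these rows. Call $J$ *cooperative* if $-(u_1,\dots,u_M)$ lies in the cone generated by their $y$-parts. Neither property depends on $x$, and both can be tested in polynomial time.

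By linear programming duality, $E(x)$ is the union of the faces $D_J(x)$ with $J$ good. The cooperative optima form the union of those with $J$ cooperative. For $l=1$, Theorem 4.1 shows that it suffices to guess a good $J$ and solve a linear program in $(x,y)$. This gives membership in NP.

In general, (9) shows that $V_0\le\vartheta$ exactly when there are $x\in X$ and distinct good sets $J_0,\dots,J_p$ such that:

- $J_0$ is cooperative;
- $D_{J_{j-1}\cup J_j}(x)\ne\emptyset$ for $j=1,\dots,p$;
- $D_{J_p}(x)$ contains a point with $F\le\vartheta$.

For a fixed chain, each condition on $x$ describes a projection of a rational polytope of polynomial size. Such a projection is defined by inequalities that each have polynomial size. A non-empty polyhedron defined by any number of such inequalities contains a point of polynomial size [22, Section 10.2]. We can therefore guess $x$, and then guess the chain one set at a time, in polynomial space. Nondeterministic polynomial space equals PSPACE [23].

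*Hardness.* In both reductions, each follower receives an extra variable in $[0,1]$ that uses no resource and enters no objective. This ensures (B) and does not affect (9), so we omit it from the notation.

For (a), take a subset sum instance with weights $n_i$ and target $0<b\le\sum_in_i$. Follower $i$ chooses $\xi_{i1},\xi_{i2}\in[0,n_i/2]$, uses $a_i=\xi_{i1}+\xi_{i2}$ of a resource of capacity $b$, and maximizes $2\xi_{i1}+\xi_{i2}$. The equilibria are the points with $\sum_ia_i=b$ at which each $\xi_{i1}$ is filled first. On them, $F=\sum_i(\xi_{i1}-\xi_{i2})$ equals $\sum_i\min\{a_i,n_i-a_i\}$. So $V_0\le0$ exactly when the instance is solvable.

For (b), it suffices to treat $l=2$, since unused resources can be added. Let $g$ be a continuous piecewise linear function on $[0,n]$, with consecutive pieces of lengths $\ell_1,\dots,\ell_k$ and slopes $g'_1,\dots,g'_k$. Suppose that $G\ge\max\{1,|g'_1|,\dots,|g'_k|\}$ and $g(0)\ge Gn$. A *$g$-follower* solves
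$$\max\ q+(2G+1)\sum_{j=1}^k(k+1-j)\xi_j\quad\text{s.t.}\quad0\le\xi_j\le\ell_j,\quad0\le q\le g(0)+\sum_jg'_j\xi_j.$$
He uses $a=\sum_j\xi_j$ of his *main* resource and $q$ of the other one.

The upper bound on $q$ is never negative. Raising some $\xi_j$ by $t$, or shifting an amount $t$ to an earlier piece, gains at least $(2G+1)t$ and forces $q$ down by at most $2Gt$. So if amounts $\bar a$ and $\bar q$ are left to him, his unique best reply fills the pieces in order and has
$$a=\min\{n,\bar a\},\qquad q=\min\{g(a),\bar q\}.\tag{10}$$

For stack $i$, take a $g_i$-follower with main resource 1, where
$$g_i(a_i)=\Gamma-2a_i/\delta-c_i(a_i),\qquad0\le a_i\le N_i.$$
The integers are included among the breakpoints, and $\Gamma$ is large enough for the condition on $g_i(0)$. Then $0\le g_i\le2\Gamma$. The function
$$\varphi(w)=m\Gamma-2-2w/\delta+|w-\kappa|/\delta$$
is a decreasing bijection of $\mathbb R$. For $a$ in the box,
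$$a\in\Omega\iff\sum_ig_i(a_i)\ge\varphi\Big(\sum_ia_i\Big).\tag{11}$$

Let the two capacities be $\bar b_1$ and $\bar b_2=2m\Gamma$. Add one $h$-follower with main resource 2, where
$$h(p)=\bar b_1-\varphi^{-1}(\bar b_2-p),\qquad0\le p\le\bar b_2+1.$$
The slopes of $h$ are at most $1$ in absolute value. Choose $\bar b_1\ge\sum_iN_i$ so large that $h(0)\ge\bar b_2+1$. Denote this follower's uses of resources 2 and 1 by $p$ and $q_0$. The instance has polynomial size and satisfies (A).

By (10), the last follower's best reply is
$$p=\bar b_2-\sum_{i=1}^mq_i,\qquad q_0=\min\Big\{h(p),\ \bar b_1-\sum_ia_i\Big\}.$$
It always exhausts resource 2. It exhausts resource 1 exactly when $\sum_{i=1}^mq_i\ge\varphi(\sum_ia_i)$. Applying (10) to the other followers, we find that the equilibria are the points with this reply and with pieces filled in order such that
$$0\le q_i\le g_i(a_i)\ \ \forall i,\qquad\text{and}\qquad a=N\ \text{ or }\ \sum_{i=1}^mq_i\ge\varphi\Big(\sum_ia_i\Big).$$

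By (11), the compact set $E$ projects onto $\Omega$. Each fibre is a continuous image of a convex set, so it is connected. The components of $E$ are therefore the preimages of the components of $\Omega$.

Every cooperative optimum has $a=N$. Otherwise some $\xi_j$ of a stack follower could be raised by a small $t$, while lowering his $q_i$ by at most $Gt$. If resource 1 is exhausted, then $q_0>0$, and we also lower $q_0$ by $t$. The total profit would rise by at least $Gt$. Hence $K$ is the preimage of the component of $\Omega$ that contains $N$.

Finally, let $\xi^0$ be the in-order filling of the stack followers that corresponds to $a^0$. Put $F=(2/\delta)\|\xi-\xi^0\|_1$. This is affine on the constraint region, because each coordinate of $\xi^0$ is at a bound. On $E$ it equals $(2/\delta)\|a-a^0\|_1$.

If the puzzle is solvable, Lemma 4.2 and (9) give $V_0=0$. Suppose that it is not. The points of the box with $\|a-a^0\|_1\le\delta/2$ form a convex subset of $\Omega$ that contains $a^0$. This subset misses the component of $N$, so $V_0\ge1$. Lemma 4.1 completes the proof. □

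Consequently, unless PSPACE $=\Sigma_2^p$, this decision problem has no polynomial-time reduction to the linear optimistic or pessimistic problems without bonuses classified in [6].

## 5 An application

Consider a company with a CEO and two departments. Each department also makes an internal decision in $[0,1]$ that affects neither resources nor payoffs, so Assumption (B) holds.

(1) *One warehouse.* The CEO builds capacity $x\in[1,2]$. Department $i$ maximizes its stock $y_i\in[0,1]$ subject to $y_1+y_2\le x$. The CEO's cost is $F=x+2-2y_1$.

The equilibria are the points with $y_1+y_2=x$. Without bonuses, the worst one has $y_1=x-1$. So the CEO builds $x=2$ and has cost $2$. By Theorem 4.1, with arbitrarily small bonuses he can build $x=1$ and guarantee a cost arbitrarily close to $1$.

(2) *Two machines.* Now there is no investment decision. Department $i$ makes amounts $p_i,q_i\ge0$ of two products, with $p_i+q_i\le1$, and maximizes $2p_i+q_i$. The shared constraints and the CEO's cost are
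$$p_1+2q_2\le2,\qquad p_2+2q_1\le2,\qquad F=2(p_1+p_2).$$

Put $w_i=1-q_i$, so that $w_i\ge p_i$. For $j\ne i$, a direct computation gives
$$\pi_i=\min\{1,2w_j\}+w_i-2p_i\ \ge\ \min\{1,2w_j\}-p_i.\tag{12}$$
There are two equilibrium production plans. The cooperative one has $p=(1,1)$ and cost $4$. The other has $q=(1,1)$ and cost $0$. Along the segment $p=w=(s,s)$ that joins them, both regrets equal $\min\{s,1-s\}$. Hence $V(\varepsilon)=0$ for $\varepsilon>1/2$.

Let $\varepsilon\le1/2$. By (12), some regret is at least $1/2$ wherever $\max\{w_1,w_2\}=1/2$. So $\max\{w_1,w_2\}>1/2$ on $R_\varepsilon$. Applying (12) twice gives $1-p_i\le\pi_i<\varepsilon$ for both departments. Therefore $F+\pi_1+\pi_2>4-2\varepsilon$ on $R_\varepsilon$, and this bound is approached along the segment. By Theorem 3.3,
$$V(\varepsilon)=\begin{cases}4-2\varepsilon,&0<\varepsilon\le1/2,\\0,&\varepsilon>1/2.\end{cases}$$

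Here small bonuses are almost useless. Once the CEO may promise slightly more than $1/2$, he gets arbitrarily close to the optimistic value while paying almost nothing.

## 6 Conclusions

For resource-sharing followers that satisfy Assumptions (A) and (B), the PBLMF problem with capped, continuous, convexity-preserving bonuses has the same value as a penalty problem on one connected component of the approximate equilibria. Requiring every best-reply process to reach the intended decision costs the leader nothing more. With one shared resource, vanishing bonuses close the gap between the pessimistic and optimistic values. With two, the gap can remain, and the linear problem is PSPACE-complete.

The bonuses constructed here require the leader to know the followers' costs and to observe their decisions, and no polynomial bound on the number of rounds is claimed. It would be of interest to determine what he can guarantee when he observes only the shared variable $z$, or when Assumption (B) fails.
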